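# Worst-case average number of mistakes in sliding-window scenario decision-making with a switching cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decision that is recomputed from the last $N$ i.i.d. scenarios, and applied only when it has at most $\bar k$ support constraints, is known to fail with long-run frequency $O((\bar k+1)/N)$. We determine how much of this guarantee survives when changes of the decision carry a quadratic penalty of any positive weight. We consider convex programs with $d\ge2$ variables under a standard non-accumulation assumption. If the window advances by one scenario per step, the supremum of the frequency of mistakes is $1/4$ for $\bar k=0$ and $1$ for $\bar k\ge1$, whatever $N$ is. If it advances by $\ell\le N$ scenarios, the supremum is within a factor $6$ of $\min\{\bar k+1,d,\ell+1\}/(\ell+1)$. For fixed $d$, unit advance and a bounded number of linear inequalities per scenario, it is $(\lfloor d/2\rfloor\ln N+O(\ln\ln N))/N$ at every threshold $\bar k$.**

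## I. Introduction and problem statement

In scenario optimization, a convex cost $c(x)$ is minimized over a convex domain $\mathcal X\subseteq\mathbb R^d$ subject to convex constraints $x\in\mathcal X_{\delta_j}$, $j=1,\dots,N$. The scenarios $\delta_j$ are independent draws from an unknown probability $\mathbb P$. The reliability of the solution $x_N^*$ is measured by its *risk* $V(x_N^*)$, where $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$.

The risk cannot be observed, but it is closely related to the *complexity* $s_N^*$, the number of *support constraints*, which are those whose removal changes the solution, [1], [2]. There are never more than $d$ of them, [1].

### A. Existing results and their scope

Garatti, Carè and Campi [3] proposed to apply $x_N^*$ only if $s_N^*\le\bar k$. For non-degenerate problems they proved that an accepted solution violates the next constraint with total probability

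$$
\mathbb E[V(x_N^*)\mathbb 1(s_N^*\le\bar k)]\le
\begin{cases}
\displaystyle\min_{0\le j\le N-\bar k}\frac{\binom N{\bar k}}{\binom{N-j}{\bar k}}\frac{j^j}{(j+1)^{j+1}},&\bar k<N/2,\\[2mm]
\bar k/N,&\bar k\ge N/2.
\end{cases}\tag{1}
$$

More recently, Calafiore [4] found the sharp bound on the probability that $s_N^*\le\bar k$ and the risk exceeds a given level. Its integral over the level is $(\bar k+1)/(N+1)$.

Such bounds control the long-run frequency of mistakes in the two settings that motivate [3].

*1) Sliding windows:* scenarios are reused from one step to the next, but the program does not depend on earlier decisions, as in the investment scheme of [5].

*2) Receding horizon control:* the program depends on earlier decisions, but all scenarios are drawn afresh at each step, [6].

A sliding-window investor who pays for rebalancing has both reuse and dependence, and [3] makes no claim for this case. Guarantees that hold for all feasible points at once remain available when the constraints have finite VC dimension, and they have been used to permit the reuse of scenarios in control, [7]. However, they ignore the complexity and do not cover general convex constraints.

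### B. The contribution of this paper

We study one of the mildest forms of dependence, a quadratic switching cost. Let $\delta_1,\delta_2,\dots$ be i.i.d., and fix $\rho>0$, $x_0\in\mathcal X$ and a *stride* $\ell\in\{1,\dots,N\}$. At step $t\ge1$ the window is $W_t=\{N_t-N+1,\dots,N_t\}$, where $N_t=N+(t-1)\ell$, and $x_t$ solves

$$
\begin{aligned}
\min_{x\in\mathcal X}\quad&c(x)+\rho\|x-x_{t-1}\|^2\\
\text{subject to:}\quad&x\in\mathcal X_{\delta_j},\quad j\in W_t.
\end{aligned}\tag{2}
$$

The last $\ell$ scenarios of the window are called *fresh*. The value $\ell=1$ gives the usual sliding window, and $\ell=N$ gives complete resampling.

Applying (1) to the fresh scenarios alone yields a valid bound, with $\ell$ in place of $N$. This looks very wasteful, since $x_t$ satisfies all $N$ constraints. We construct examples showing that it cannot be improved at all when $\ell=1$, even with two variables, and that the reused scenarios never improve the order of the worst case. For linear constraints the reused scenarios do help. In that case we find the exact leading term, and it does not depend on $\bar k$.

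The examples have antecedents in learning theory. Kontorovich and Larsen [8] exhibit consistent half-spaces with error of order $d\ln(N/d)/N$ by selecting an unsampled point in each of $d/2$ groups. Our linear example uses the same principle, but the bad point must be found, over and over, by the recursion (2) itself. Storing the sample in the iterate is a device from lower bounds for gradient methods, [9], [10], where the dimension grows with the sample size. Here the whole construction fits in the plane.

Section II gives the assumptions, Section III the results and the upper bounds, and Section IV the examples.

## II. Mathematical preliminaries

The function $c:\mathbb R^d\to\mathbb R$ is convex, the sets $\mathcal X$ and $\mathcal X_\delta$ are closed and convex, and measurability is assumed as usual.

*Assumption 1 (feasibility):* Any finitely many sets $\mathcal X_\delta$ have a common point in $\mathcal X$. ⋆

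By strong convexity, (2) then has a unique solution. The next condition is of the type used in [11].

*Assumption 2 (non-accumulation):* For every $x\in\mathcal X$, $\mathbb P\{\delta:x\in\partial\mathcal X_\delta\}=0$. ⋆

*Remark 1:* For any strongly convex cost and closed convex subdomain fixed before sampling, Assumption 2 implies the non-degeneracy required in [3]: almost surely, the support constraints alone determine the solution. Indeed, if constraint $j$ is not of support, the solution equals the one computed without $\delta_j$, so it lies almost surely in the interior of $\mathcal X_{\delta_j}$. By convexity, all such constraints can be dropped together. ⋆

*Definition 1 (mistake):* Let $s_t$ be the number of support constraints of (2), with $x_{t-1}$ held fixed. The indicator of a mistake at step $t$ is

$$I_t=\mathbb 1\big(s_t\le\bar k\ \wedge\ x_t\notin\mathcal X_{\delta_{N_t+1}}\big).\qquad\star$$

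*Definition 2 (worst-case rate):* $\mathcal M(N,\ell,d,\bar k)$ is the least $\beta$ such that $\limsup_M\frac1M\sum_{t\le M}I_t\le\beta$ almost surely for every problem in $\mathbb R^d$ satisfying Assumptions 1 and 2. ⋆

Rescaling $c$ shows that $\mathcal M$ does not depend on $\rho$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\delta_1,\dots,\delta_{N_t}$.

*Lemma 1:* If $\mathbb E[I_t\mid\mathcal F_{t-h}]\le\beta$ for a fixed $h\geq1$ and all $t>h$, then $\limsup_M\frac1M\sum_{t\le M}I_t\le\beta$ almost surely. ⋆

*Proof:* $I_t$ is $\mathcal F_{t+1}$-measurable. Along each residue class modulo $h+1$, the variables $I_t-\mathbb E[I_t\mid\mathcal F_{t-h}]$ are therefore bounded martingale differences, and their averages tend to zero. ■

## III. Main results

### A. An impossibility result

*Theorem 1:* For all $N\ge1$ and $d\ge2$,

$$
\mathcal M(N,1,d,\bar k)=\begin{cases}1/4,&\bar k=0,\\1,&\bar k\ge1.\end{cases}
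$$

For every $\rho>0$, these values are approached by planar problems in which $\mathcal X$ is the unit disc, $c$ is the squared distance from a point, and the constraints are polyhedral. ⋆

These are precisely the values of (1) at $N=1$. For example, with $N=100$ and $\bar k=1$, (1) guarantees fewer than $1.5\%$ mistakes. For any $\rho>0$ there is a problem covered by that guarantee whose rate exceeds $99\%$ once the switching cost is added.

*Proof:* The lower bounds are proved in Section IV-B, and the upper bound $1$ is trivial. Let $\bar k=0$, and let $x$ solve (2) without its fresh constraint, so that $x$ is $\mathcal F_{t-1}$-measurable. A mistake requires that $x$ satisfy the fresh constraint and violate the next one. This has conditional probability $(1-V(x))V(x)\le1/4$, and Lemma 1 applies. ■

*Remark 2:* Two variables are necessary. If $d=1$, a mistake requires the test interval to have the strictly largest left endpoint or the strictly smallest right endpoint among $N+1$ intervals. The rate is then at most $2/(N+1)$. ⋆

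### B. Matching bounds for an arbitrary stride

*Theorem 2:* For $d\ge2$, $\bar k\ge0$ and $1\le\ell\le N$,

$$
\frac U6\le\mathcal M(N,\ell,d,\bar k)\le U,\qquad U=\frac{\min\{\bar k+1,\,d,\,\ell+1\}}{\ell+1}.
$$

If $1\le\bar k\le\ell$, then also $\sup_d\mathcal M(N,\ell,d,\bar k)\ge(1-\bar k^{-1/3})^2\,\bar k/\ell$. ⋆

*Proof:* The lower bounds are proved in Section IV-B. The upper bound follows from [1], [4] by the conditioning argument of [6]. We give a direct proof for completeness.

Condition on $\mathcal F_{t-1}$, and absorb $x_{t-1}$ into the cost and the reused constraints into the domain. The fresh scenarios and the test scenario form $\ell+1$ i.i.d. draws. Let $x^{-j}$ be the solution obtained from all of these except the $j$-th. Call $j$ *bad* if $x^{-j}$ violates constraint $j$ and has at most $\bar k$ support constraints among the other $\ell$. A mistake makes the test index bad. By exchangeability and Lemma 1, it suffices to show that almost surely at most $\min\{\bar k+1,d\}$ indices are bad.

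Every bad index is of support for the problem with all $\ell+1$ constraints, so there are at most $d$ of them. Next, choose a bad $j$ for which $x^{-j}$ has the highest cost. Suppose another bad index $j'$ is not of support for $x^{-j}$. Then $x^{-j'}$ satisfies all the support constraints of $x^{-j}$ at no higher cost, so $x^{-j'}=x^{-j}$ by Remark 1. This is impossible, because $x^{-j'}$ satisfies constraint $j$. Hence at most $\bar k+1$ indices are bad. ■

### C. Linear constraints

Let $\mathcal M_q(N,d,\bar k)$ be the worst-case rate when $\ell=1$ and every $\mathcal X_\delta$ is an intersection of at most $q$ half-spaces. The cost and the domain remain general.

*Theorem 3:* For fixed $d\ge2$ and $q\ge1$, uniformly in $\bar k\ge0$,

$$
\mathcal M_q(N,d,\bar k)=\frac{\lfloor d/2\rfloor\ln N+O(\ln\ln N)}N\qquad(N\to\infty).\qquad\star
$$

Thus, to first order, accepting only solutions of complexity zero gives the same worst case as accepting every solution. Without the switching cost, (1) bounds the rate of the former policy by $1/(eN)$.

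*Proof:* The lower bound is proved in Section IV-C. The upper bound uses only the feasibility of $x_t$. It combines double sampling with a large second sample, [12], and the following theorem of Clarkson and Shor [13]. Put $n=\lfloor d/2\rfloor$. Among $r$ points in general position in $\mathbb R^d$, half-spaces cut off $O(r^nj^{\lceil d/2\rceil})$ subsets of size at most $j$, for $j\geq1$.

The same estimate counts the sets of at most $j$ inequalities that form the violation set of some point, among $r$ jointly feasible linear inequalities. To see this, fix a witness point for each such set. Relax the inequalities slightly, so that no witness changes side or lies on a boundary. After a translation they read $\langle w_k,x\rangle\le1$, and the $w_k$ can be perturbed into general position. The violation set of $x$ is then cut off from the $w_k$ by a half-space. Consequently, $r$ scenarios have $O(r^nj^d)$ violation sets of size $j$, with constants depending on $d$ and $q$.

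Condition on $\mathcal F_{t-N}$, which is independent of the window. Draw $bN$ auxiliary scenarios, where $b=\lceil\ln N\rceil$. Let $j\ge1$ be an integer. If $V(x_t)\ge j/(bN)$, then $x_t$ violates at least $j$ auxiliary constraints with probability at least $1/2$, because an integer binomial mean is also a median. In that event the pooled sample has a violation set of size at least $j$ that avoids the window.

Under a random permutation of the pooled sample, a given set of size $k$ avoids the window with probability at most $e^{-k/(b+1)}$. Hence, conditionally,

$$
\Pr\Big\{V(x_t)\ge\frac j{bN}\Big\}\le C(bN)^n\sum_{k\ge j}k^de^{-k/(b+1)}\le Ae^{-j/(b+2)},
$$

where $A=C'N^nb^{3d+1}$ and we used $k^de^{-k/((b+1)(b+2))}=O(b^{2d})$. Summing $\min\{1,Ae^{-j/(b+2)}\}$ over $j$ gives

$$
\mathbb E[I_t\mid\mathcal F_{t-N}]\le\frac{1+(b+2)(1+\ln A)}{bN}=\frac{n\ln N+O(\ln\ln N)}N.
$$

Lemma 1 concludes the proof. ■

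## IV. The examples

### A. A common scheme

Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$ and real inner product $\langle\cdot,\cdot\rangle$, and let $D$ be the closed unit disc. The decision consists of $n\le d/2$ *blocks* $x^1,\dots,x^n$, and any remaining coordinates are fixed at zero. Take

$$
\mathcal X=D^n,\qquad c(x)=\sum_{\nu=1}^n|x^\nu-2(1+\rho)|^2.
$$

Completing the square shows that $x_t$ is the projection of $Tx_{t-1}$ onto the feasible set of (2), where $T$ acts on each block by

$$Tx=2+\gamma x,\qquad\gamma=\rho/(1+\rho)\in(0,1).$$

An unconstrained block moves by $F(x)=Tx/|Tx|$. Write $F(e^{\mathrm i\theta})=e^{\mathrm ig(\theta)}$. For $0<\theta\le\pi/2$ we have $0<g(\theta)<\theta$ and

$$g'(\theta)=\gamma(\gamma+2\cos\theta)/|Te^{\mathrm i\theta}|^2>0.$$

So $F$ maps the arc $\Gamma=\{e^{\mathrm i\theta}:0<\theta<\pi/2\}$ injectively into itself. It also maps every point of $D$ with positive imaginary part into $\Gamma$.

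A *design* is a finite set of symbols $a$, a probability $Q$ on this set, and constraints $f_a(x)\le0$ that all hold at $x^\circ=(\mathrm i,\dots,\mathrm i)$. Each $f_a$ is a maximum of finitely many affine functions. One symbol, the *blank*, has the function $\operatorname{Re}x^1-2$, which is negative on $\mathcal X$.

Run (2) from $x_0=x^\circ$ with i.i.d. symbols $a_j\sim Q$. Call step $t$ a *clear mistake* if at most $\bar k$ indices $j\in W_t$ are active, meaning $f_{a_j}(x_t)=0$, and $f_{a_{N_t+1}}(x_t)>0$. Let $\pi_t$ be the probability of this event.

*Lemma 2:* For every design, $L\ge1$ and $\kappa\in(0,1)$, there is a problem satisfying Assumptions 1 and 2 such that, for every $x_0\in\mathcal X$, almost surely

$$
\liminf_M\frac1M\sum_{t\le M}I_t\ \ge\ \sum_{t=1}^L\ell\kappa(1-\kappa)^{N+t\ell}\,\pi_t.\tag{3}
$$

Its constraints are polyhedral, and they are half-spaces if all the $f_a$ are affine. ⋆

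*Proof:* Add a *reset* symbol with function $n-\sum_\nu\operatorname{Im}x^\nu$, whose only feasible point in $\mathcal X$ is $x^\circ$. Draw it with probability $\kappa$, and otherwise draw from $Q$.

For a step $u>L$ and $1\le t\le L$, consider the event that:

- a reset occurs among the first $\ell$ indices of $W_{u-t}$;
- no reset occurs among the following $N+(t-1)\ell+1$ indices;
- step $u$ is a clear mistake.

The first condition forces $x_{u-t}=x^\circ$, and it has probability at least $\ell\kappa(1-\kappa)^{\ell-1}$. The event therefore has probability at least the $t$-th term of (3). These events are disjoint for different $t$. Their union depends, in a shift-invariant way, on a bounded stretch of symbols. By the strong law for finitely dependent sequences, the frequency of the union is at least the right-hand side of (3).

To obtain Assumption 2, let $\delta=(a,\xi)$ with $\xi$ independent and uniform on $[0,1]$, and set $\mathcal X_\delta=\{f_a\le\eta\xi\}$ for a small $\eta>0$. Both assumptions now hold.

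Let $\omega(\eta)$ be the supremum of the displacement that this relaxation causes in the projection of a point $y\in T\mathcal X$, over all $y$ and all windows. Then $\omega(\eta)\to0$ as $\eta\to0$. Indeed, pass to a subsequence along which the set of symbols is constant and both $y$ and its relaxed projection converge. The limit projection is feasible for the unrelaxed constraints and is no farther from the limit of $y$ than any other feasible point, so it is the unrelaxed projection.

Projections are non-expansive and $T$ contracts by $\gamma$. The relaxed and unrelaxed trajectories thus stay within $\omega(\eta)/(1-\gamma)$ of each other at all times. At the steps counted above, the unrelaxed trajectory takes finitely many values. For small $\eta$, the inactive constraints at these steps therefore remain inactive, hence not of support, and the test constraint remains violated. Every counted step is then a mistake. ■

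We will use the following consequence. Suppose that, for constants $\beta,C\geq0$ and every $L$, some design satisfies

$$
\sum_{t\le M}\pi_t\ge\beta M-C\qquad\text{for all }M\le L.\tag{4}
$$

The weights in (3) decrease. Summation by parts bounds the right-hand side of (3) below by $\beta\sum_{t\le L}\ell\kappa(1-\kappa)^{N+t\ell}-C\ell\kappa$. Letting $L\to\infty$ and then $\kappa\to0$ shows that the worst-case rate is at least $\beta$.

### B. A decision that records its support constraints

In the first example, the position of $x_t$ records the symbols that have been active so far. Recorded symbols are satisfied with slack and no longer contribute to the complexity, while unrecorded ones are violated.

Consider one block and functions $f_1,\dots,f_m$. Given sets $S_1,\dots,S_L\subseteq\{1,\dots,m\}$, let

$$
x_0=\mathrm i,\qquad x_t=\text{projection of }Tx_{t-1}\text{ onto }\{x\in D:f_a(x)\le0,\ a\in S_t\}.\tag{5}
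$$

Starting from $R_0=\emptyset$, define

$$A_t=S_t\setminus R_{t-1},\qquad E_t=\{\min A_t,\max A_t\},\qquad R_t=R_{t-1}\cup E_t,$$

with $E_t=\emptyset$ if $A_t=\emptyset$. The set $R_t$ contains the recorded symbols.

*Lemma 3:* For all $m$ and $L$ there are maxima of finitely many affine functions $f_1,\dots,f_m$, negative at $\mathrm i$, such that for all $S_1,\dots,S_L$ and $1\le t\le L$:

(i) a symbol $a\in S_t$ has $f_a(x_t)=0$ if and only if $a\in E_t$;

(ii) if $|A_t|\le1$, then $f_a(x_t)>0$ for every $a\notin R_t$. ⋆

*Proof:* Consider the tree whose nodes are the sequences $\sigma=(E_1,\dots,E_t)$, of length $|\sigma|=t\le L$, of pairwise disjoint sets of at most two symbols. Let $R_\sigma$ be the union of these sets. We assign a point $x_\sigma\in D$ to each node, starting with $\mathrm i$ at the root. We then process the nodes of length less than $L$ one at a time. Processing $\sigma$ creates a closed disc $O_\sigma$, affine functions $h_{\sigma,a}$, and the points of the children of $\sigma$.

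Call a node *pending* if its point is assigned but it has not been processed. We maintain the following invariant:

> The points $F^j(x_\sigma)$, for $\sigma$ pending and $1\le j\le L-|\sigma|$, are distinct points of $\Gamma$ and lie outside all discs created so far.

It holds initially because $0<g(\theta)<\theta$.

*Processing a node.* Put $y=Tx_\sigma$ and $u=y/|y|$, noting that $|y|>1$. Choose $O_\sigma$ centered at $u$, inside the open first quadrant, and avoiding the earlier discs and the other points listed in the invariant. For small $\varepsilon,\lambda>0$, set $r=|y|-1+\varepsilon$, $\alpha_a=3^a\lambda$ and

$$h_{\sigma,a}(x)=\langle x-y,ue^{\mathrm i\alpha_a}\rangle+r.$$

The lines $h_{\sigma,a}=0$ are tangent to the circle of radius $r$ about $y$. For symbols $a\le b$ outside $R_\sigma$, the points of the children are

$$
x_{\sigma\emptyset}=u,\qquad x_{\sigma\{a,b\}}=y-\frac{r\,u\,e^{\mathrm i(\alpha_a+\alpha_b)/2}}{\cos((\alpha_b-\alpha_a)/2)}.
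$$

For every symbol $a'$, substitution gives

$$
h_{\sigma,a'}(u)\ge\varepsilon,\qquad
h_{\sigma,a'}(x_{\sigma\{a,b\}})=r\left[1-\frac{\cos(\alpha_{a'}-(\alpha_a+\alpha_b)/2)}{\cos((\alpha_b-\alpha_a)/2)}\right].\tag{6}
$$

The last expression is zero for $a'\in\{a,b\}$, negative for $a<a'<b$, and positive otherwise. Moreover, $y-x_{\sigma\{a,b\}}$ is a positive multiple of $ue^{\mathrm i\alpha_a}+ue^{\mathrm i\alpha_b}$. Hence $x_{\sigma\{a,b\}}$ is the projection of $y$ onto $\{h_{\sigma,a}\le0,\ h_{\sigma,b}\le0\}$.

As $\lambda\to0$, $h_{\sigma,a}(x)$ tends to $\langle x,u\rangle-1+\varepsilon$, and

$$
x_{\sigma\{a,b\}}=(1-\varepsilon)u-\tfrac12r\lambda(3^a+3^b)\,\mathrm iu+O(\lambda^2).\tag{7}
$$

Choose first $\varepsilon$ and then $\lambda$ small. Then all caps $\{x\in D:h_{\sigma,a}(x)\ge0\}$ lie in $O_\sigma$, and the children lie in $D\cap O_\sigma$, as close to $u$ as we wish.

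For small $\lambda$ the children also have distinct images under $F$. The sums $3^a+3^b$ are distinct, and the derivative of $\arg T$ at $(1-\varepsilon)u$ in direction $\mathrm iu$ has the sign of $2\operatorname{Re}u+\gamma(1-\varepsilon)>0$. By (7), this separates the children $\sigma\{a,b\}$ from one another. They are separated from $\sigma\emptyset$ because $\arg T((1-\varepsilon)u)<\arg Tu$.

Since $F$ is continuous and injective on $\Gamma$, each listed point $F^{j+1}(x_\sigma)$ is replaced by an arbitrarily tight cluster of distinct points $F^j(x_{\sigma E})$. The invariant is preserved.

*The constraints.* When all nodes have been processed, put

$$f_a=\max\{h_{\sigma,a}:\ |\sigma|<L,\ a\notin R_\sigma\}.$$

No disc contains $\mathrm i$, so $f_a(\mathrm i)<0$. The discs are disjoint. Thus, on $D\cap O_\sigma$, the function $f_a$ is negative if $a\in R_\sigma$ and has the sign of $h_{\sigma,a}$ otherwise.

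Suppose $x_{t-1}=x_\sigma$ with $\sigma=(E_1,\dots,E_{t-1})$. By (6), $x_{\sigma E_t}$ is feasible in (5). It is also the projection of $y$ onto a set containing the feasible set, namely $D$ if $E_t=\emptyset$, and the intersection of the half-planes indexed by $E_t$ otherwise. Hence $x_t=x_{\sigma E_t}$, and (i) and (ii) follow from (6). ■

Now use $n$ blocks. For $\nu\le n$ and $a\le m$, the symbol $(\nu,a)$ imposes $f_a(x^\nu)\le0$ and has probability $v/(nm)$. The blank has probability $1-v$. Each block then follows (5), with $S_t$ the set of its symbols in the window.

Let $z_t=\sum_\nu|E_t^\nu|$, and let $w_t\le z_t/2$ be the number of blocks with $|A_t^\nu|\ge2$. Take $m$ so large that, with probability at least $1-1/L$, no non-blank symbol repeats among the first $N_L+1$ scenarios. On this event exactly $z_t$ constraints are active, and the test symbol is unrecorded. Lemma 3 gives

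$$
\pi_t\ge v\,\mathbb E\big[(1-w_t/n)\,\mathbb 1(z_t\le\bar k)\big]-1/L.\tag{8}
$$

*Proof of the lower bounds in Theorem 1:* Take $n=\ell=1$. The set $A_{t+1}$ is contained in $A_t\setminus E_t$ together with the fresh symbol. Two symbols are recorded whenever two are waiting, so $|A_{t+1}|\le\max\{|A_t|-1,1\}$.

As $|A_1|\le N$, for $t>N$ the set $A_t$ contains at most the fresh symbol. Thus $w_t=0$ and $z_t\le1$, with $z_t=0$ when the fresh symbol is blank. If $\bar k\ge1$, take $v=1$ in (8) to get $\pi_t\ge1-1/L$. If $\bar k=0$, take $v=1/2$ to get $\pi_t\ge1/4-1/L$. In both cases (4) holds with $C=N+1$. ■

*Proof of the lower bounds in Theorem 2:* Take $n=\lfloor d/2\rfloor$, $K=\min\{\bar k+1,2n,2\ell\}$ and $v=K/(2\ell)$. Considering separately the cases $z_t\le\bar k$ and $z_t>\bar k$ gives

$$(1-w_t/n)\,\mathbb 1(z_t\le\bar k)\ge1-z_t/K.$$

A symbol is recorded at most once, and only after it has been drawn, so $\sum_{t\le M}\mathbb Ez_t\le v(\ell M+N)$. By (8), condition (4) holds with $C=N+1$ and

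$$\beta=v\left(1-\frac{v\ell}K\right)=\frac K{4\ell}\ge\frac U6,$$

where we used $2n\ge2d/3$.

For the last assertion, take $v=(\bar k-\bar k^{2/3})/\ell$. Given $L$, choose $n$ so large that, with probability at least $1-1/L$, no two non-blank scenarios among the first $N_L$ belong to the same block. On this event $w_t=0$, and for $t\ge2$, $z_t$ equals the number of fresh non-blank scenarios. That number is binomial with mean $\bar k-\bar k^{2/3}$. By Chebyshev's inequality, it exceeds $\bar k$ with probability at most $\bar k^{-1/3}$. Hence (4) holds with $\beta=v(1-\bar k^{-1/3})$ and $C=3$. ■

### C. A decision that searches for a missing constraint

In the second example, each block moves quickly past the constraints present in the window and lingers at the first one that is absent. For the recursion (5), define a pointer by $J_0=1$ and $J_t=J_{t-1}+\mathbb 1(J_{t-1}\in S_t)$. Call the block *parked* at step $t$ if $J_t=J_{t-1}\le m$.

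*Lemma 4:* For all $m$ and $L$ there are affine functions $f_1,\dots,f_m$, non-positive at $\mathrm i$, with the following property for all $S_1,\dots,S_L$. If the block is parked at step $t\le L$, then $f_{J_t}(x_t)>0$ and $f_a(x_t)<0$ for all $a\ne J_t$. ⋆

*Proof:* We choose angles $\pi/2=\theta_0>\theta_1>\dots>\theta_m>0$ and put

$$f_a(x)=\langle x,e^{\mathrm i(\theta_{a-1}+\theta_a)/2}\rangle-\cos\frac{\theta_{a-1}-\theta_a}2.$$

On the unit circle, $f_a$ is positive on the open arc $(\theta_a,\theta_{a-1})$, zero at its ends, and negative elsewhere.

Given $\theta_{a-1}$, let $\Phi=\{g^j(\theta_{a-1}):0\le j\le L\}$. Choose $\theta_a<\min\Phi$ so small that

$$
\theta_a<\arg\big(Te^{\mathrm i\phi}-e^{\mathrm i\theta_a}\big)<\frac{\theta_{a-1}+\theta_a}2\qquad\text{for all }\phi\in\Phi.\tag{9}
$$

This is possible because, as $\theta_a\to0$, the middle term tends to $\arg(1+\gamma e^{\mathrm i\phi})\in(0,\phi/2)$.

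We show by induction that, if $J_t=a\le m$, then $x_t=e^{\mathrm ig^j(\theta_{a-1})}$ for some $j\le t$. If $a\notin S_{t+1}$, the point $F(x_t)$ lies in the open arc $(\theta_a,\theta_{a-1})$. It is therefore feasible, equals $x_{t+1}$, and has the asserted signs. If $a\in S_{t+1}$, then (9) places $Tx_t-e^{\mathrm i\theta_a}$ in the cone generated by the outer normals of $D$ and $\{f_a\le0\}$ at $e^{\mathrm i\theta_a}$. This point satisfies every constraint, so $x_{t+1}=e^{\mathrm i\theta_a}$. ■

*Proof of the lower bound in Theorem 3:* Let $N$ be large, $n=\lfloor d/2\rfloor$, $\Lambda=\ln N$, and

$$
p=\frac{\Lambda-7\ln\Lambda}N,\quad m=\Big\lceil\frac{3N}{\Lambda^2}\Big\rceil,\quad H=\Big\lceil\frac N{\Lambda^5}\Big\rceil,\quad L=\lceil N\Lambda^2\rceil,\quad\kappa=\frac1{N\Lambda}.
$$

Use Lemma 4 in each block, and give each of the $nm$ symbols probability $p$. Their total probability is $O(1/\Lambda)$, and the rest goes to the blank. When all blocks are parked, no constraint in the window is active and exactly $n$ symbols are violated. Thus, for every $\bar k\ge0$,

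$$\pi_t\ge np\,\Pr\{\text{all blocks are parked at step }t\}.$$

Fix a block. A *run* is a maximal interval of steps in $\{1,\dots,L\}$ at which its pointer advances. A run can start at $t>1$ only if the fresh scenario is the symbol $J_{t-1}$ of this block, which has conditional probability at most $p$. The number of runs is therefore stochastically at most $1+\mathrm{Bin}(L,p)$. Since $Lp\le\Lambda^3$, Chebyshev's inequality shows that it exceeds $2\Lambda^3$ with probability $O(\Lambda^{-3})$.

A run of length at least $H$ requires some $H$ consecutive symbols all to appear among some $N+H$ consecutive scenarios. Multinomial counts are negatively associated, [14], so the probability that given symbols all appear is at most the product of their individual probabilities. A union bound over the starting step and symbol bounds the probability of such a run by

$$Lm\big(1-(1-p)^{N+H}\big)^H=Lm\,e^{-(1+o(1))\Lambda^2},$$

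because $(1-p)^{N+H}=(1+o(1))\Lambda^7/N$.

Hence, with probability $1-O(\Lambda^{-3})$, every pointer advances at most $2\Lambda^3H<m$ times. The expected number of steps $t\le L$ at which some block is not parked is then at most $nm+O(L\Lambda^{-3})=O(N/\Lambda)$. Lemma 2 yields a problem with one half-space per scenario whose rate is at least

$$
np\Big[(1-\kappa)^{N+1}\big(1-(1-\kappa)^L\big)-O(\kappa N/\Lambda)\Big]=\frac{n\ln N-O(\ln\ln N)}N.\qquad■
$$

## V. Conclusions and final remarks

The guarantee of [3] holds with reused scenarios, and it holds with dependence on past decisions. When the two are combined through a quadratic switching cost, the worst case over convex problems is governed by the number of fresh scenarios per step. For linear constraints and unit stride, the window retains its value up to a logarithm, but the complexity threshold does not improve the leading term.

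These are worst-case statements. The examples depend on $N$ and $\rho$, the polygons of Lemma 3 have very many sides, and the violations may be extremely small. The results concern the number of mistakes, as in [3], and not their size.

The upper bounds also suggest a safeguard. If $\ell=1$ and the penalty is centered at $x_{t-N}$, the cost is independent of the current window. Conditioning on $\mathcal F_{t-N}$ and applying Lemma 1 then restores (1) as a bound on the long-run rate. The exact constant in Theorem 2 and the rate for linear constraints at intermediate strides are not determined here.
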